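# Sparse disjointed recovery without a packing lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Foucart, Minner, and Needham on the number of noninflating measurements required for robust recovery of sparse disjointed vectors. The lower bound uses neither a packing of supports nor any binomial estimate. It follows from translating one convex set by the columns in a single window of the measurement matrix. We also show that the theorem is sensitive to whether supports are contained in disjointed sets of size exactly $s$ or at most $s$, and we determine the correct order under both conventions.

*Key words and phrases:* sparse vectors, disjointed vectors, compressive sensing, noninflating measurements, robust recovery, volume arguments.

## 1 Introduction and Main Result

This note concerns the reconstruction, from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb C^m$, of a vector $\mathbf x\in\mathbb C^N$ whose nonzero entries are few and far apart. A subset of $[\![1:N]\!]$ is *$d$-disjointed* if any two distinct elements differ by more than $d$. We call it *admissible* if, in addition, it has exactly $s$ elements. Throughout, the integers $s\ge1$ and $d\ge0$ satisfy
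$$M:=N-d(s-1)\ge s,$$
which is the condition for admissible sets to exist. There are two natural models of sparse disjointed vectors:
$$\Sigma_{s,d}:=\{\mathbf x\in\mathbb C^N:\operatorname{supp}(\mathbf x)\text{ is contained in an admissible set}\},\qquad \Sigma^{\le}_{s,d}:=\bigcup_{r=1}^s\Sigma_{r,d}.$$
The first is the closure of the set of $d$-disjointed vectors with exactly $s$ nonzero entries.¹ The second consists of those with at most $s$ nonzero entries.

Relative to a model $\Sigma$, a matrix $\mathbf A\in\mathbb C^{m\times N}$ is *noninflating* with constant $c$ if
$$\|\mathbf A\mathbf x\|_2\le c\|\mathbf x\|_2\qquad\text{for all }\mathbf x\in\Sigma. \tag{1}$$
It allows *robust uniform recovery* with constant $D$ if some map $\Delta:\mathbb C^m\to\mathbb C^N$ satisfies
$$\|\mathbf x-\Delta(\mathbf A\mathbf x+\mathbf e)\|_2\le D\|\mathbf e\|_2\qquad\text{for all }\mathbf x\in\Sigma\text{ and }\mathbf e\in\mathbb C^m. \tag{2}$$
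Our goal is a simple proof of the main result of Foucart, Minner, and Needham [4], which is the first assertion below.

**Theorem 1.** *Fix $c>1$ and $D>2$. For $\Sigma=\Sigma_{s,d}$, the least $m$ for which (1) and (2) can both hold has order*
$$m_{\mathsf{spa\&dis}}:=s\ln\left(e\frac{N-d(s-1)}{s}\right).$$
*For $\Sigma=\Sigma^{\le}_{s,d}$, it has order $m_{\mathsf{spa}}:=s\ln(eN/s)$. The implied constants depend only on $c$ and $D$.*

The two models have to be distinguished. In [4], sparsity is defined as having at most $s$ nonzero entries, but the union bound proving sufficiency runs over disjointed sets of size exactly $s$. It therefore covers only $\Sigma_{s,d}$, since a smaller disjointed set need not extend to an admissible one. For instance, if $s=2$ and $N=d+2$, then $\{1,N\}$ is the only admissible set and $m_{\mathsf{spa\&dis}}=2$. Yet $\Sigma^\le_{2,d}$ contains every $1$-sparse vector and requires on the order of $\ln N$ measurements. Theorem 1 gives the necessity statement of [4] for both models. It gives the sufficiency statement for $\Sigma_{s,d}$, and also for $\Sigma^\le_{s,d}$ in every regime where that statement is true, namely when $m_{\mathsf{spa\&dis}}\asymp m_{\mathsf{spa}}$. This includes the range $d(s-1)\le N/2$.

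The simplification lies mainly in the lower bound. The proof in [4] adapts a combinatorial lemma used in [5] (see also [6, Lemma 10.12]) to construct exponentially many admissible sets with small pairwise intersections. It counts the admissible sets having a prescribed intersection with a given one, makes a greedy selection, and estimates a ratio of binomial coefficients, before ending with a volume comparison. For ordinary sparse vectors, packings of supports also underlie the coding argument of [3] and the Gaussian width argument of [8]. They are avoided in [10], which examines the largest correlations between columns but treats only random matrices.

Here no packing of supports is needed. We read (1) as a bound on the adjoint of $\mathbf A$, select one window of $\lfloor M/s\rfloor$ columns by averaging, and compare volumes using those columns alone. Two ideas are borrowed. Placing one nonzero entry in each of $s$ blocks is a standard device, used for example in [3]. Taking disjoint translates of a convex set of measure at least $1/2$ is modeled on Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, see [9, Section 3.3]. No result from these sources is invoked.

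Section 2 records two elementary facts about admissible sets. Section 3 proves the upper bound by the usual method, and Section 4 proves the lower bound and concludes the proof of Theorem 1.

¹ Passing to the closure does not affect Theorem 1. The lower bound uses only (1) and the consequence (5) of (2), and both extend by continuity.

## 2 Preliminary Considerations on Admissible Sets

The first fact, which appears in [7] and [4], is needed only for the upper bound.

**Fact 2.** *There are at most $\binom Ms\le(eM/s)^s=\exp(m_{\mathsf{spa\&dis}})$ admissible sets.*

Indeed, an admissible set $\{j_1<\dots<j_s\}$ is determined by the numbers $j_k-d(k-1)$, which form a strictly increasing sequence in $[\![1:M]\!]$.

The second fact is all that the lower bound needs to know about disjointedness. With $q:=\lfloor M/s\rfloor\ge1$, define the *windows*
$$I_i:=(i-1)(q+d)+[\![1:q]\!],\qquad i\in[\![1:s]\!].$$

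**Fact 3.** *Any choice of one index from each window is an admissible set.*

Indeed, there are $d$ unused indices between consecutive windows, and the last window ends at $sq+d(s-1)\le N$.

## 3 Sufficient Number of Measurements

This section follows the standard argument for unions of subspaces [2, 4], and we claim no novelty for it. Write $\mathbf A_T$ for the submatrix of $\mathbf A$ with columns indexed by $T$. The only external result used in this note is the following textbook estimate, which is also used in [4] (see [6, Theorem 9.9 and (9.12)]). Suppose that the entries of $\sqrt m\,\mathbf A$ are independent copies of a real subgaussian variable with mean zero and variance one. Then, for each fixed $T$ and each $\delta\in(0,1)$,
$$\mathbb P\big(\|\mathbf A_T^*\mathbf A_T-\mathbf I\|_{2\to2}>\delta\big)\le2\exp\big(-c_1\delta^2m+c_2\operatorname{card}(T)\big), \tag{3}$$
where $c_1,c_2>0$ depend only on the distribution.

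**Theorem 4.** *Let $\mathbf A$ be such a random matrix, let $\delta\in(0,1)$, and suppose that $m\ge 6(1+c_2)c_1^{-1}\delta^{-2}m_{\mathsf{spa\&dis}}$. With probability at least $1-2\exp(-c_1\delta^2m/2)$,*
$$\|\mathbf A_T^*\mathbf A_T-\mathbf I\|_{2\to2}\le\delta\qquad\text{for every union $T$ of three admissible sets.} \tag{4}$$
*Any matrix obeying (4) satisfies (1) and (2) on $\Sigma_{s,d}$ with $c=\sqrt{1+\delta}$ and $D=2/\sqrt{1-\delta}$.*

*Proof.* By Fact 2, there are at most $\exp(3m_{\mathsf{spa\&dis}})$ unions of three, not necessarily distinct, admissible sets. Each has size at most $3s\le3m_{\mathsf{spa\&dis}}$. By (3), the probability that (4) fails is at most
$$2\exp\big(-c_1\delta^2m+3(1+c_2)m_{\mathsf{spa\&dis}}\big)\le2\exp(-c_1\delta^2m/2).$$
Property (1) is immediate from (4). For (2), let $\Delta(\mathbf y)$ minimize $\|\mathbf y-\mathbf A\mathbf z\|_2$ over $\mathbf z\in\Sigma_{s,d}$. A minimizer exists because $\Sigma_{s,d}$ is a finite union of subspaces. If $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with $\mathbf x\in\Sigma_{s,d}$, then
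$$\sqrt{1-\delta}\,\|\mathbf x-\Delta(\mathbf y)\|_2\le\|\mathbf A\mathbf x-\mathbf A\Delta(\mathbf y)\|_2\le\|\mathbf e\|_2+\|\mathbf y-\mathbf A\Delta(\mathbf y)\|_2\le2\|\mathbf e\|_2.\qquad\square$$

**Remark 5.** Theorem 1 does not require an efficient reconstruction map, but (4) also yields the guarantee of [4] for iterative hard thresholding, by the original argument of [1]. Starting from $\mathbf x^0\in\Sigma_{s,d}$, let $\mathbf x^{n+1}$ be a point of $\Sigma_{s,d}$ nearest to $\mathbf u:=\mathbf x^n+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^n)$. Take $T$ as in (4) containing the supports of $\mathbf x$, $\mathbf x^n$, and $\mathbf x^{n+1}$. Then $\|(\mathbf u-\mathbf x^{n+1})_T\|_2\le\|(\mathbf u-\mathbf x)_T\|_2$. Since $\mathbf u-\mathbf x=(\mathbf I-\mathbf A^*\mathbf A)(\mathbf x^n-\mathbf x)+\mathbf A^*\mathbf e$, we get
$$\|\mathbf x^{n+1}-\mathbf x\|_2\le2\|(\mathbf u-\mathbf x)_T\|_2\le2\delta\|\mathbf x^n-\mathbf x\|_2+2\sqrt{1+\delta}\,\|\mathbf e\|_2,$$
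which gives robust recovery when $\delta<1/2$. Finding the nearest point means maximizing $\|\mathbf u_S\|_2^2$ over admissible $S$. The dynamic program of [4] does this in the form
$$G(j,r)=\max\{G(j-1,r),\ G(j-d-1,r-1)+|u_j|^2\},$$
where the boundary values $G(j,0)=0$, and $G(j,r)=-\infty$ for $j\le0<r$, enforce size exactly $r$.

## 4 Necessary Number of Measurements

The idea is as follows. Because $\mathbf A$ is noninflating, no vector can correlate strongly with columns from too many windows. Hence, for some window, half of a ball of radius $\sqrt{s/2}$ is nearly orthogonal to all the columns in that window. Translating this set along those columns produces $q$ disjoint copies. By near orthogonality, the *squared* radius grows only by a constant.

**Theorem 6.** *If $\mathbf A\in\mathbb C^{m\times N}$ and $\Delta$ satisfy (1) and (2) on $\Sigma_{s,d}$ with any constants $c,D>0$, then*
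$$m\ge\frac{1}{19(cD)^4}\,s\ln\left(e\frac{N-d(s-1)}{s}\right).$$

*Proof.* Replacing $\mathbf A$ by $\mathbf A/c$ and $\Delta$ by $\Delta(c\,\cdot)$, we may assume that (1) holds with constant $1$ and (2) with constant $\kappa:=cD$. For $\mathbf x,\mathbf x'\in\Sigma_{s,d}$, property (2) with zero error gives $\Delta(\mathbf A\mathbf x')=\mathbf x'$. With $\mathbf e=\mathbf A(\mathbf x'-\mathbf x)$, it then gives
$$\|\mathbf x-\mathbf x'\|_2\le\kappa\|\mathbf A(\mathbf x-\mathbf x')\|_2. \tag{5}$$
Taking $\mathbf x'=\mathbf 0$ shows that $\kappa\ge1$ and that $\mathbf A_S$ is injective for admissible $S$, so $m\ge s$. By Fact 3, the standard basis vectors indexed by the windows belong to $\Sigma_{s,d}$. The corresponding columns of $\mathbf A$ therefore satisfy
$$\|\mathbf a_j\|_2\le1\qquad\text{and}\qquad\|\mathbf a_j-\mathbf a_k\|_2^2\ge2/\kappa^2\quad\text{for }j\ne k. \tag{6}$$

*Choosing a window.* Set
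$$B:=\{\mathbf y\in\mathbb C^m:\|\mathbf y\|_2^2\le s/2\},\qquad K_i:=\{\mathbf y\in B:|\langle\mathbf y,\mathbf a_j\rangle|<1\text{ for all }j\in I_i\}.$$
Given $\mathbf y\in B$, pick in each window an index $j$ maximizing $|\langle\mathbf y,\mathbf a_j\rangle|$. These indices form an admissible set $S$ by Fact 3, so $\|\mathbf A_S^*\|_{2\to2}=\|\mathbf A_S\|_{2\to2}\le1$. Consequently,
$$\operatorname{card}\{i:\mathbf y\notin K_i\}\le\sum_{j\in S}|\langle\mathbf y,\mathbf a_j\rangle|^2=\|\mathbf A_S^*\mathbf y\|_2^2\le s/2.$$
Every point of $B$ thus lies in at least half of the sets $K_1,\dots,K_s$. By averaging, we can fix $i$ with $\operatorname{Vol}(K_i)\ge\operatorname{Vol}(B)/2$.

*Translating along its columns.* The $q$ sets $K_i+2\kappa^2\mathbf a_j$, $j\in I_i$, are pairwise disjoint. Otherwise, we would have $2\kappa^2(\mathbf a_j-\mathbf a_k)=\mathbf y-\mathbf y'$ for some $\mathbf y,\mathbf y'\in K_i$ and distinct $j,k\in I_i$. By (6) and the definition of $K_i$, this would give
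$$4\le2\kappa^2\|\mathbf a_j-\mathbf a_k\|_2^2=|\langle\mathbf y-\mathbf y',\mathbf a_j-\mathbf a_k\rangle|<4.$$
All these sets lie in a slightly larger ball than $B$, since for $\mathbf y\in K_i$ and $j\in I_i$,
$$\|\mathbf y+2\kappa^2\mathbf a_j\|_2^2\le\frac s2+4\kappa^2+4\kappa^4\le\frac s2\left(1+\frac{16\kappa^4}{s}\right).$$
The volume of a ball in $\mathbb C^m$ is proportional to the $m$th power of its squared radius, so
$$\frac q2\le\left(1+\frac{16\kappa^4}{s}\right)^m\le\exp\left(\frac{16\kappa^4m}{s}\right). \tag{7}$$
Finally, $M/s\le2q$ and $s\le m\le\kappa^4m$ yield
$$s\ln(eM/s)\le s\ln(4e)+s\ln(q/2)\le3s+16\kappa^4m\le19\kappa^4m.\qquad\square$$

*Proof of Theorem 1.* The first assertion follows from Theorem 6 and from Theorem 4, with $\delta$ chosen so that $\sqrt{1+\delta}\le c$ and $2/\sqrt{1-\delta}\le D$.

For the second, put $r:=\lceil s/2\rceil$ and apply the first assertion to both ends of the inclusions $\Sigma_{r,d}\subseteq\Sigma^\le_{s,d}\subseteq\Sigma_{s,0}$. The larger model gives an upper bound of order $m_{\mathsf{spa}}$. Since $d(r-1)\le d(s-1)/2\le N/2$, the smaller one gives a lower bound of order
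$$r\ln\left(e\frac{N-d(r-1)}{r}\right)\ge\frac s2\ln\left(\frac{eN}{2s}\right)\ge\frac{1-\ln2}{2}\,m_{\mathsf{spa}}.\qquad\square$$

**Remark 7.** Robustness enters (7) only through the separation of the columns. Thus (7) holds for a noninflating matrix even if (2) is assumed for $1$-sparse vectors alone.

Theorem 1 does not specify how the constants depend on $\kappa=cD$, but the proof in [4] gives a logarithmic dependence. This too can be obtained from the windows, using all of (5) and a little counting. Normalize as above, and center a ball of radius $\sqrt s/(2\kappa)$ at $\mathbf A\mathbf 1_S$ for each of the $q^s$ sets $S$ of Fact 3, where $\mathbf 1_S$ is the indicator vector of $S$. The centers have norm at most $\sqrt s$. If two balls meet, then (5) shows that their sets differ in at most $s/2$ windows, so no point lies in more than $2^sq^{s/2}$ balls. Comparing volumes gives $(q/4)^{s/2}\le(1+2\kappa)^{2m}$, and hence
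$$m_{\mathsf{spa\&dis}}\le s\ln(8e)+4m\ln(1+2\kappa)\le7m\ln(1+2\kappa).$$
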